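# Optimal Magnitude Reduction for Adversarial MDPs with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai, Luo, Wei and Zimmert (2023) obtain $\widetilde O(\sqrt K)$ regret over $K$ episodes of an adversarial linear-Q MDP by reducing the negative magnitude of their loss estimator from $H/\gamma$ to $H/\sqrt\gamma$. Here $H$ is the horizon and $\gamma\approx 1/K$. We determine how far this reduction can go. With $d$ features and an arbitrary sampling distribution, the magnitude can be brought down to $H(\sqrt d-1)/2$, with no bias and with the same tail bound on the variance as least squares. The constant $1/2$ is optimal. More generally, each feature set has a curve $D(M)$ that gives the variance needed for magnitude $H(M-1)/2$, and this curve is exactly the same for arbitrary distributions as for optimal designs.

The magnitude also measures sensitivity to misspecification. In any MDP with a simulator, we obtain regret $\widetilde O(H^2\sqrt{D(M)K}+H^4)+6M\mathcal E$, where $\mathcal E$ is the unknown total distance of the Q-functions from linearity. For linear bandits we prove a matching lower bound. For every feature set, this identifies the trade-off between the $\sqrt K$ term and the misspecification term, up to logarithms in the former and a constant in the latter.

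## 1 Introduction

Algorithms for adversarial Markov Decision Processes (MDPs) with bandit feedback typically pass loss estimates to exponential weights. In the tabular case the estimates are nonnegative. With linear function approximation they can be very negative, which forces a small learning rate.

Dai et al. (2023) address this with a *magnitude-reduced* estimator, which replaces the negative part of an importance weight by its expectation. Their estimator is bounded below by $-O(H/\sqrt\gamma)$, where $\gamma$ is a regularization parameter. That suffices for $\widetilde O(H^3\sqrt{dK})$ regret when the Q-functions are exactly linear.

The remaining magnitude still grows like $\sqrt K$, and this matters once linearity is only approximate. As we show, the magnitude is determined by the $\ell_1$ norm of the estimator's weights. The same norm is the factor by which the estimator amplifies approximation error. This leads to our question:

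***How far can the magnitude of an unbiased loss estimator be reduced, and what does the reduction cost in variance and in regret?***

We answer it in three steps.

1. **Estimators (Section 3).** Magnitude $H(\sqrt d-1)/2$ is attainable with the variance tail of least squares, without modifying the sampling distribution. Lowering it by any constant factor can raise the variance from order $d$ to order $d^{3/2}$. For each feature set, the whole trade-off is described by one curve $D(M)$.
2. **MDPs (Section 4).** An estimator attaining this curve up to constants can be computed from simulated trajectories, without estimating an inverse covariance matrix. The resulting algorithm needs no linearity assumption and no knowledge of the approximation error.
3. **Optimality (Section 5).** In linear bandits, no algorithm improves on the curve $D(M)$ beyond constants and logarithms, whatever the feature set.

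**Table 1.** Comparison with the closest results. Losses are adversarial in all upper bounds, and all MDP results use a simulator.

| Source | Setting | Regret |
|---|---|---|
| Dai et al. (2023) | MDP with $\mathcal E=0$ | $\widetilde O(H^3\sqrt{dK})$ |
| **Theorem 4.2** | Any MDP | $\widetilde O(H^2\sqrt{dK}+H^4)+6\sqrt d\,\mathcal E$ |
| Liu et al. (2024) | Bandit, fixed features, $\mathcal E$ given | $\widetilde O(d\sqrt K+\sqrt d\,\mathcal E)$ |
| **Theorem 5.1** | Bandit, $A$ actions, changing features | $O(\sqrt{D(M)K\log A\log K})+6M\mathcal E$, with $D(\sqrt d)\le d$ |
| **Theorem 5.2** | Bandit, any feature set | $\Omega(\sqrt{D(M)K}+M\mathcal E)$ for $K\ge D(M)$ |

### 1.1 Related Work

**Adversarial MDPs with Linear Features.** Our MDP algorithm uses the dilated bonuses of Luo et al. (2021) and the magnitude reduction of Dai et al. (2023). For well-specified linear MDPs, efficient $\sqrt K$ regret is now possible without a simulator (Liu et al., 2026; Kulkarni et al., 2026; Levy et al., 2026). The last two papers keep their estimates bounded by treating several regions of feature space separately, which is related to our use of nested sets in Theorem 3.2.

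**Misspecified and Corrupted Bandits.** Amplification of the approximation error by about $\sqrt d$ is unavoidable for some features (Du et al., 2020), and is attainable through optimal designs (Lattimore et al., 2020). Neu and Olkhovskaya (2020), Foster et al. (2020) and Liu et al. (2023) give contextual bounds in terms of the largest or the root-mean-square error over time.

The closest regret bound is that of Liu et al. (2024), which depends on the sum of the errors. It holds with high probability, whereas ours hold in expectation. Their algorithm solves a fixed-point problem that is not known to be tractable, and their variant without it pays $d\,\mathcal E$. It takes $\mathcal E$ as an input. Reductions in the style of Wei et al. (2022) and Jin et al. (2023) remove such inputs at a logarithmic cost. Corruption chosen after seeing the action is a different model; see Di and Gu (2026).

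**Feature-Dependent Trade-offs.** Lattimore et al. (2020) characterize, for each feature matrix, the number of noiseless queries needed to estimate all rewards at a given amplification. They note that they have no corresponding lower bound for optimization. Our $D(M)$ is a noisy analogue of their quantity, maximized over subsets, and it bounds regret from both sides.

Balancing the $\ell_1$ and $\ell_2$ norms of linear weights is classical (Sacks and Ylvisaker, 1978; Donoho, 1994). Maran and Szepesvári (2025) study the $\ell_1$ norm of least-squares weights as a Lebesgue constant. To our knowledge, the identity in Theorem 3.2 and the characterization in Corollary 5.3 are new.

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $(z)_-=\min\{z,0\}$ and $\iota=\ln(eK)$. The set of finitely supported distributions on $S$ is $\triangle(S)$.

**Learning Protocol.** The state space is countable and split into layers $\mathcal S_1=\{s_1\},\dots,\mathcal S_H$. There are $A\ge2$ actions. A fixed kernel $P$ leads from each layer to the next, and a *simulator* samples from $P(\cdot\mid s,a)$ on request.

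Loss functions $\ell_1,\dots,\ell_K$ with values in $[0,1]$ are fixed in advance. In episode $k$ the learner runs a policy $\pi_k$. At each visited pair $(s,a)$ it observes a number in $[0,1]$ with conditional mean $\ell_k(s,a)$. Exact observations, as in Dai et al. (2023), are a special case. With $V_k^\pi$ and $Q_k^\pi$ the usual value functions, the regret is
$$\mathcal R_K=\mathbb E\sum_{k=1}^KV_k^{\pi_k}(s_1)-\min_\pi\sum_{k=1}^KV_k^\pi(s_1).$$

### 2.1 Features and Misspecification

Each pair has a known feature $\phi(s,a)$ in a *feature set* $\mathcal X\subseteq\mathbb R^d$. We assume that some linear function equals $1$ on $\mathcal X$. Appending a constant coordinate ensures this and raises $d$ by one. No norm bounds are needed.

**Definition 2.1.** The total misspecification is $\mathcal E=\sum_{k,h}\varepsilon_{k,h}$, where
$$\varepsilon_{k,h}=\sup_\pi\ \inf_{\theta\in\mathbb R^d}\ \sup_{s\in\mathcal S_h,\,a}\big|Q_k^\pi(s,a)-\phi(s,a)^\top\theta\big|.$$

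Linear-Q MDPs have $\mathcal E=0$. The definition covers both a small error in every episode and a large error in a few episodes.

### 2.2 Weights and Magnitude Reduction

Fix $p\in\triangle(\mathcal X)$ and $x\in\operatorname{supp}p$. We observe $Y\sim p$ and $L\in[0,H]$ with $\mathbb E[L\mid Y]=Y^\top\theta$. An estimator $g(Y,L)$ is *unbiased for $x$* if its mean is $x^\top\theta$ under every such law. Its *variance* is the supremum of its variance over these laws, and its *magnitude* is $-\inf g$.

A finitely supported $c:\mathcal X\to\mathbb R$ is a *weight vector for $x$* if $\sum_yc(y)y=x$. This forces $\sum_yc(y)=1$. If $c$ is supported in $\operatorname{supp}p$ and $w=c/p$, the construction of Dai et al. (2023) gives the estimator
$$g(Y,L)=w(Y)L-H\,(w(Y))_-+H\sum_y(c(y))_-.\tag{1}$$
Changing $\mathbb E[L\mid Y]$ by at most $\varepsilon$ at each point can move the mean of (1) by as much as $\varepsilon\|c\|_1$.

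Dai et al. use the regularized least-squares choice $w(y)=x^\top(\gamma I+\Sigma)^{-1}y$, where $\Sigma=\mathbb E[YY^\top]$. For this choice, order $H/\sqrt\gamma$ is tight even when $d=2$. Let $Y=(1,Z)$ with $Z$ symmetric, $|Z|=1$ with probability $\gamma$, and $|Z|=\sqrt\gamma$ otherwise. For $x=(1,1)$, we have $w(Y)\le1-1/(3\sqrt\gamma)$ with probability at least $(1-\gamma)/2$.

## 3 $\sqrt d$ Magnitude via $\ell_1$-Constrained Weights

To reduce the magnitude further, we change the weights. For $M\ge1$ and a finitely supported measure $p\ge0$, let
$$v_M(x;p)=\min\Big\{\sum_y\frac{c(y)^2}{p(y)}\ :\ \sum_yc(y)y=x,\ \ \|c\|_1\le M\Big\},$$
with the conventions $0/0=0$ and $t/0=\infty$ for $t>0$. This convex program captures all unbiased estimators.

**Lemma 3.1.** *Let $p\in\triangle(\mathcal X)$ and $x\in\operatorname{supp}p$. With the minimizing weights, (1) is unbiased for $x$, has magnitude at most $H(M-1)/2$, and has variance at most $H^2v_M(x;p)$. Conversely, every unbiased estimator with magnitude at most $H(M-1)/2$ has variance at least $H^2v_M(x;p)/4$.*

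The key quantity is the variance of the *easiest* point under the worst distribution:
$$D(M)=\sup_{p\in\triangle(\mathcal X)}\ \min_{x\in\operatorname{supp}p}v_M(x;p).$$
Cauchy–Schwarz gives $D(M)\ge1$. Although it concerns one point, this number controls all of them.

**Theorem 3.2.** *For every feature set and every $M\ge1$,*
$$D(M)=\sup_{p\in\triangle(\mathcal X)}\ \sup_{\lambda>0}\ \lambda\Pr_{x\sim p}\big[v_M(x;p)>\lambda\big]=\sup_{S\subseteq\mathcal X\text{ finite}}\ \min_{q\in\triangle(S)}\ \max_{x\in S}v_M(x;q).$$

The last expression describes an experimenter who chooses the best design for a given set. The middle one describes a learner who must use whatever distribution its policy induces. The theorem says that the second loses only the passage from a uniform bound to a $1/\lambda$ tail.

*Proof Sketch.* Subtract from $p$ as much as possible of an optimal design on its support, and repeat. This writes $p$ as a mixture of optimal designs on nested sets. A point of the innermost set is well estimated by all of them. Applying this to the points with $v_M>\lambda$ gives the tail bound. The reverse direction follows from the KKM lemma. See Appendix B. ∎

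Next we evaluate the curve in the worst case.

**Theorem 3.3.**

(a) *Every feature set has $D(M)\le d$ for $M\ge\sqrt d$.*

(b) *If $\sqrt d$ is an odd prime, some feature set has $D(M)\ge\alpha^2d^{3/2}$ whenever $0<\alpha<1$ and $1\le M\le(1-\alpha)(\sqrt d-1)$.*

(c) *For $3\le M\le\sqrt d$, every feature set has $D(M)\le M^{30d/M^2}$, and some feature set has $D(M)\ge\frac14\lfloor e^{(d-1)/(16M^2)}\rfloor$.*

Together, these results answer the first half of our question.

**Corollary 3.4.** *For every $p\in\triangle(\mathcal X)$, each $x\in\operatorname{supp}p$ has an unbiased estimator of magnitude at most $H(\sqrt d-1)/2$, such that for all $\lambda>0$ the variance exceeds $\lambda H^2$ on a set of $p$-mass at most $d/\lambda$.*

This is the tail bound that Markov's inequality gives for least squares. By Theorem 3.3(b), it fails for large $d$ if $1/2$ is replaced by any smaller constant.

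**Remark 3.5.** The tail bound cannot be upgraded to a bound on the mean. For every finite $M$, the mean $\mathbb E_{x\sim p}v_M(x;p)$ can be arbitrarily large even when $d=2$ (Appendix B.4). Our algorithms therefore truncate the tail, which costs one logarithm.

**Remark 3.6.** Structured features can do much better than $M=\sqrt d$. In tile coding with two tilings, each feature is $e_i+e_j$ for an edge $ij$ of a bipartite graph on $d$ vertices. Every such graph has a subgraph with $O(d^{1+1/t})$ edges that joins the ends of each original edge by a path of length at most $2t-1$ (Althöfer et al., 1993). Alternating signs along the path form a weight vector. The uniform design on the subgraph thus gives $D(2t-1)=O(td^{1+1/t})$. So $M=O(\log d)$ is possible with $D(M)=O(d\log d)$.

## 4 Handling Misspecified Q-Functions via a Pooled-Sample Estimator

In an MDP, the distribution $p$ is available only through samples. We place the real sample at a random position among simulated ones. Given the resulting list, the real sample is exactly uniform on it, so no concentration inequality is needed.

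**The Pooled Estimator.** Let $p$ be a distribution on state-action pairs. We observe one pair drawn from $p$, and a label $L\in[0,H]$ whose conditional mean is a function $Q$ of that pair, where $0\le Q\le H$. Draw $N-1$ further independent pairs from $p$. Insert the real pair at a uniformly random position $I\in[N]$, giving a list $z_1,\dots,z_N$.

For any pair $z$, let $c$ be the point of least Euclidean norm in
$$\Big\{c\in\mathbb R^N:\ \sum_ic_i\phi(z_i)=\phi(z),\ \ \|c\|_1\le2M,\ \ \|c\|_2\le1\Big\},$$
and set
$$\widehat Q(z)=Nc_IL-HN(c_I)_-+H\sum_i(c_i)_-,\qquad u(z)=N\|c\|_2^2.\tag{2}$$
If the set is empty, call $z$ *uncovered* and put $\widehat Q(z)=0$ and $u(z)=N$.

**Lemma 4.1.** *Let $\varepsilon=\inf_\theta\sup_z|Q(z)-\phi(z)^\top\theta|$ and $D\ge D(M)$.*

(i) *Always $\widehat Q(z)\ge-H\min\{M,\sqrt N\}$.*

(ii) *If $z$ is covered, then $\big|\mathbb E[\widehat Q(z)\mid z_{1:N}]-Q(z)\big|\le3M\varepsilon$ and $\mathbb E[\widehat Q(z)^2\mid z_{1:N}]\le2H^2u(z)$.*

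(iii) *If $N\le4K$, then $\mathbb E\sum_zp(z)u(z)\le4D\iota$.*

The bias bound in (ii) is the same at every covered pair, however rarely the learner visits it. No bonus is needed to cancel this bias, which is why the algorithm need not know $\mathcal E$.

> **Algorithm 1** (parameters $M,\eta,N,\beta$). For $k=1,\dots,K$:
>
> 1. Let $\pi_k(a\mid s)\propto\exp\big(-\eta\sum_{j<k}(\widehat Q_j(s,a)-\widehat B_j(s,a))\big)$.
> 2. Run $\pi_k$. Let $L_{k,h}$ be the observed loss from layer $h$ onward.
> 3. Simulate $N-1$ trajectories of $\pi_k$. On each layer $h$, define $\widehat Q_k$ and $u_k$ by (2) with label $L_{k,h}$.
> 4. Put $b_k(s)=\beta\sum_a\pi_k(a\mid s)u_k(s,a)$ and
> $$\widehat B_k(s,a)=b_k(s)+\mathbf 1[s\notin\mathcal S_H]\big(1+\tfrac1H\big)\widehat B_k(s',a').$$
> Here $s'\sim P(\cdot\mid s,a)$ and $a'\sim\pi_k(\cdot\mid s')$ are drawn when $\widehat B_k(s,a)$ is first needed, and are then stored.

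Step 4 is the dilated bonus recursion of Luo et al. (2021). As in their work and that of Dai et al. (2023), it can use $(KA)^{O(H)}$ simulator calls.

**Theorem 4.2.** *Let $M\ge1$ and $D\ge D(M)$. Run Algorithm 1 with*
$$\eta=\min\Big\{\frac1{28H^3},\ \frac1{7H}\sqrt{\frac{\ln A}{DK\iota}}\Big\},\qquad N=\Big\lceil\frac1{\eta H}\Big\rceil,\qquad\beta=4\eta H^2.$$
*Then in every MDP with features in $\mathcal X$,*
$$\mathcal R_K\le14H^2\sqrt{DK\iota\ln A}+28H^4\ln A+6M\mathcal E.$$
*The choice $M=\sqrt d$, $D=d$ is always valid.*

*Proof Sketch.* We split the regret over states and apply the exponential-weights bound at each one. Misspecification costs $6M\varepsilon_{k,h}$ by Lemma 4.1(ii). The bonus $b_k$ pays for both the variance and the uncovered pairs. Dilation converts its expectation under the comparator into an expectation under $\pi_k$, which Lemma 4.1(iii) controls. See Appendix C. ∎

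## 5 Matching Bounds for Every Feature Set

We now take $H=1$, where neither a simulator nor a bonus is needed. For the upper bound, an adaptive adversary may choose features $\phi_k(a)\in\mathcal X$ and mean losses $\ell_k(a)\in[0,1]$ for $a\in[A]$ before each round. Only the features are revealed. This includes linear bandits with expert advice. Let
$$\mathcal E=\sum_k\inf_\theta\max_a|\ell_k(a)-\phi_k(a)^\top\theta|.$$

**Theorem 5.1.** *Let $D\ge D(M)$. Algorithm 1 with $\beta=0$, $\eta=\sqrt{\ln A/(8DK\iota)}$ and $N=\lceil1/\eta\rceil$ satisfies, for every $a^*\in[A]$,*
$$\mathbb E\sum_{k=1}^K\big(\ell_k(a_k)-\ell_k(a^*)\big)\le6\sqrt{DK\iota\ln A}+6M\,\mathbb E[\mathcal E].$$

Each round solves $A$ convex quadratic programs of size $O(N+d)$. With $M=\sqrt d$, the algorithm thus pays only $6\sqrt d\,\mathcal E$ and runs in time polynomial in $A$, $d$ and $K$.

The next theorem shows that $D(M)$ limits all algorithms, whether or not they use unbiased estimators.

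**Theorem 5.2.** *Let $\mathcal X$ be any feature set, let $M\ge4$, and let $n$ be an integer with $64\le n\le\min\{K,D(M)/4\}$. There is an action set $S\subseteq\mathcal X$ with $|S|\le n$ on which every algorithm has a fixed mean loss function, observed with Bernoulli noise, such that*
$$\mathcal E\le\frac{\sqrt{nK}}{10M}\qquad\text{and}\qquad\mathcal R_K\ge\frac{\sqrt{nK}}{160}.$$

*Proof Sketch.* Subsampling and Theorem 3.2 give a small set $S$ on which every design estimates some point poorly. Apply this to the learner's average play under constant losses. Convex duality yields a nearly linear function that is large at one action and small in mean square under that play. The learner cannot detect a small multiple of it. See Appendix D. ∎

Let $V^*(M,K)$ be the infimum of those $V$ for which the guarantee $\mathcal R_K\le\sqrt{VK}+M\mathcal E$ is achievable on every action set of at most $K$ points of $\mathcal X$.

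**Corollary 5.3.** *There are absolute constants $c,C>0$ such that, for every feature set and every $M\ge6$ with $\min\{K,D(32M)\}\ge256$,*
$$c\min\{K,D(32M)\}\le V^*(M,K)\le C\iota^2\min\{K,D(M/6)\}.$$

*Proof.* The upper bound follows from Theorem 5.1 and $\mathcal R_K\le K$. For the lower bound, apply Theorem 5.2 with $32M$ and $n=\lfloor\min\{K,D(32M)\}/4\rfloor$. It gives $\sqrt{VK}\ge\sqrt{nK}/160-\sqrt{nK}/320$. ∎

Amplification by $\sqrt d$ is therefore one point on a curve. By Theorem 3.3(c), amplification $O(M)$ is available for all $d$-dimensional features with a $\sqrt K$ coefficient of $M^{O(d/M^2)}$, ignoring logarithms in $A$ and $K$. For the features of Remark 3.6, the regret is $\widetilde O(\sqrt{dK})+O(\log d)\,\mathcal E$.

## 6 Conclusion

The magnitude reduction of Dai et al. (2023) can be continued down to $H(\sqrt d-1)/2$. Below that level it has a price in variance, given by $D(M)$. The same curve determines how much regret one must accept in order to be less sensitive to misspecification.

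Several gaps remain. Our lower bound concerns the worst action set inside $\mathcal X$, uses noisy observations, and says nothing about the horizon. The two exponents in Theorem 3.3(c) differ by a factor $\log M$. It is also open whether the full curve is attainable in MDPs in polynomial time or without a simulator.

# Supplementary Materials

## A Auxiliary Lemmas

**Lemma A.1** (exponential weights; see Dai et al., 2023, Lemma C.1). *Let $\pi_k(a)\propto\exp(-\eta\sum_{j<k}g_j(a))$ on $[A]$, and suppose $\eta g_k(a)\ge-1$ for all $k,a$. Then for every $\pi^*\in\triangle([A])$,*
$$\sum_k\langle\pi_k-\pi^*,g_k\rangle\le\frac{\ln A}\eta+\eta\sum_k\langle\pi_k,g_k^2\rangle.$$

**Lemma A.2** (Kakade and Langford, 2002). *For any policies $\pi,\pi^*$,*
$$V^\pi(s_1)-V^{\pi^*}(s_1)=\sum_h\mathbb E_{s_h\sim\pi^*}\big\langle\pi(\cdot\mid s_h)-\pi^*(\cdot\mid s_h),\,Q^\pi(s_h,\cdot)\big\rangle.$$

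**Lemma A.3** (KKM; Knaster et al., 1929). *Let $S$ be finite and let $C_x\subseteq\triangle(S)$ be closed for each $x\in S$. If every $q\in\triangle(S)$ lies in $C_x$ for some $x\in\operatorname{supp}q$, then $\bigcap_xC_x\ne\emptyset$.*

**Lemma A.4** (Kiefer and Wolfowitz, 1960). *Let $\mathcal P$ be a linear space of functions on a finite set $S$, of dimension at most $n$. Some $\rho\in\triangle(S)$ with at most $n(n+1)/2$ support points satisfies $f(x)^2\le n\,\mathbb E_\rho[f^2]$ for all $f\in\mathcal P$ and $x\in S$.*

## B Omitted Proofs in Section 3 (Optimal Estimators)

### B.1 Proof of Lemma 3.1

The last two terms of (1) cancel in expectation, so the mean is $\sum_yc(y)y^\top\theta=x^\top\theta$. Since $0\le L\le H$,
$$0\le wL-H(w)_-\le H|w|.\tag{3}$$
Hence the variance is at most $H^2\mathbb E[w^2]=H^2\sum c^2/p$. Moreover $g\ge H\sum(c)_-$, which equals $-H(\|c\|_1-1)/2$ because $\sum c=1$.

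Conversely, let $g$ be unbiased and put $c(y)=p(y)(g(y,H)-g(y,0))/H$. Taking $L\in\{0,H\}$ shows that
$$\sum_yp(y)g(y,0)+\sum_yc(y)y^\top\theta=x^\top\theta$$
whenever $0\le y^\top\theta\le H$ on $\operatorname{supp}p$. These $\theta$ include a neighborhood of one that represents the constant $H/2$. So the identity holds for all $\theta$, giving $\sum_yp(y)g(y,0)=0$ and $\sum_yc(y)y=x$. Now
$$\inf g\le\sum_yp(y)\min\{g(y,0),g(y,H)\}=H\sum_y(c(y))_-=-\frac{H(\|c\|_1-1)}2,$$
so $\|c\|_1\le M$. If $L$ is uniform on $\{0,H\}$ and independent of $Y$, then
$$\operatorname{Var}g\ge\mathbb E\operatorname{Var}(g\mid Y)=\frac{H^2}4\sum_y\frac{c(y)^2}{p(y)}\ge\frac{H^2}4v_M(x;p).\qquad∎$$

### B.2 Proof of Theorem 3.2

On measures supported in a fixed finite set, $p\mapsto v_M(x;p)$ is nonincreasing and satisfies $v_M(x;tp)=v_M(x;p)/t$. It is also convex and lower semicontinuous, because $c^2/p$ has both properties jointly and $c$ ranges over a compact convex set. In particular, optimal designs exist.

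Call the middle expression $W$ and the last one $G$. We prove $G\le D(M)\le W\le G$.

**$G\le D(M)$.** For finite $S$, the sets $C_x=\{q\in\triangle(S):v_M(x;q)\le D(M)\}$ are closed. They satisfy the hypothesis of Lemma A.3 by the definition of $D(M)$. Any common point is the required design.

**$D(M)\le W$.** If $\lambda<D(M)$, some $p$ has $v_M(x;p)>\lambda$ on its whole support. Hence $\lambda\le W$.

**$W\le G$.** Fix $p$ and $\lambda$, and suppose that $T=\{x\in\operatorname{supp}p:v_M(x;p)>\lambda\}$ is nonempty. Start with $r_1=p|_T$. While $r_j\neq0$, let $q_j$ be an optimal design on $S_j=\operatorname{supp}r_j$, and set
$$t_j=\max\{t:tq_j\le r_j\},\qquad r_{j+1}=r_j-t_jq_j.$$
The supports strictly decrease. So the process stops after some number $m$ of steps, with $p|_T=\sum_{j\le m}t_jq_j$ and $\sum_jt_j=p(T)$.

Take $x\in S_m$. It lies in every $S_j$, so $v_M(x;q_j)\le G$ for all $j$. Convexity gives $v_M(x;p|_T/p(T))\le G$. Therefore
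$$\lambda<v_M(x;p)\le v_M(x;p|_T)\le G/p(T).\qquad∎$$

### B.3 Proof of Theorem 3.3

**(a)** Given $p$, let $\Sigma^+$ be the pseudoinverse of $\Sigma=\sum_yp(y)yy^\top$. The $p$-average of $x^\top\Sigma^+x$ is $\operatorname{rank}\Sigma$, so some $x\in\operatorname{supp}p$ has $x^\top\Sigma^+x\le d$. Then $c(y)=p(y)y^\top\Sigma^+x$ is a weight vector for $x$ with $\sum c^2/p=x^\top\Sigma^+x\le d$. Cauchy–Schwarz gives $\|c\|_1\le\sqrt d$.

**Lower bounds in (b) and (c).** Suppose $|\mathcal X|=n$, and each $x$ has a linear function $f$ with $f(x)=1$ and $|f|\le\mu$ on the rest of $\mathcal X$. Any weight vector for $x$ with $\|c\|_1\le M$ satisfies $1=\sum cf\le c(x)+\mu M$. Taking $p$ uniform gives
$$D(M)\ge n(1-\mu M)^2\qquad\text{if }\mu M\le1.\tag{4}$$

For (b), we use the vectors of DeVore (2007). Let $q=\sqrt d$, and let $\mathcal X\subset\mathbb R^{q^2}$ consist of the indicators of the graphs of polynomials of degree at most two over $\mathbb F_q$. There are $q^3$ of them. Each has coordinate sum $q$, so constants are linear on $\mathcal X$. Distinct graphs share at most two points. Hence $f(y)=(x^\top y-1)/(q-1)$ works with $\mu=1/(q-1)$, and (4) gives the claim.

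For (c), we use nearly orthogonal vectors as in Du et al. (2020). Draw $n=\lfloor e^{(d-1)/(16M^2)}\rfloor$ uniform sign vectors in dimension $d-1$. By Hoeffding's inequality, a given pair has normalized inner product exceeding $1/(2M)$ in absolute value with probability at most $2e^{-(d-1)/(8M^2)}$. There are fewer than $n^2/2$ pairs, so some draw has no such pair. Append a constant coordinate and apply (4) with $\mu=1/(2M)$.

**Upper bound in (c).** We use the tensor-power argument of Barvinok (2014). Let $r=\lceil6d/M^2\rceil$. The homogeneous polynomials of degree $r$ form a space of dimension
$$n=\binom{d+r-1}r\le\Big(e+\frac{ed}r\Big)^r\le\Big(e+\frac{eM^2}6\Big)^r\le M^{2r}.$$
Fix a finite $S$ and apply Lemma A.4 to this space. Let $U$ be the support of the resulting design, so $|U|\le n^2$. For linear $f$, the lemma applied to $f^r$ gives
$$\max_S|f|\le n^{1/(2r)}\max_U|f|\le M\max_U|f|.$$
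By separation, $S\subseteq M\operatorname{conv}(U\cup-U)$. So each $x\in S$ has a weight vector on $U$ with $\|c\|_1\le M$. Under the uniform distribution on $U$, its value is $|U|\|c\|_2^2\le M^{4r+2}$. Since $d\ge M^2$, we have $4r+2\le30d/M^2$. Theorem 3.2 completes the proof. ∎

### B.4 The Example in Remark 3.5

Let $R=2M$, $x_j=(1,R^j)$ and $p_j\propto(2R^2)^{-j}$ for $j\in[n]$. Any weight vector for $x_j$ with $\|c\|_1\le M$ has $|\sum_{i<j}c_iR^i|\le R^j/2$. Therefore
$$\frac{R^{2j}}4\le\Big(\sum_{i\ge j}c_iR^i\Big)^2\le\Big(\sum_i\frac{c_i^2}{p_i}\Big)\sum_{i\ge j}p_iR^{2i}\le2p_jR^{2j}\sum_i\frac{c_i^2}{p_i}.$$
Thus $p_jv_M(x_j;p)\ge1/8$ for each $j$, and the mean is at least $n/8$.

## C Omitted Proofs in Section 4 (MDP Algorithm)

### C.1 A Leave-One-Out Bound

In a list $y_1,\dots,y_n\in\mathcal X$, call index $i$ *$(M,\sigma)$-redundant* if $y_i=\sum_{j\ne i}c_jy_j$ for some $c$ with $\|c\|_1\le M$ and $\|c\|_2^2\le\sigma$. Without the $\ell_1$ constraint, counts of the following kind are familiar from leverage-score sampling (Cohen et al., 2015).

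**Lemma C.1.** *For $0<\sigma\le1$, fewer than $4D(M)/\sigma$ indices of any list fail to be $(2M,\sigma)$-redundant.*

*Proof.* Let $J$ be the set of failing indices, and suppose $m=|J|\ge4D(M)/\sigma$. Let $p$ be the empirical distribution of $(y_j)_{j\in J}$. Some $i\in J$ has $v_M(y_i;p)\le D(M)$. Split each optimal weight equally among the copies of its point. This gives $y_i=\sum_{j\in J}c_jy_j$ with
$$\|c\|_1\le M,\qquad\|c\|_2^2\le D(M)/m\le\sigma/4.$$
In particular $|c_i|\le1/2$. Then $y_i=\sum_{j\ne i}c_jy_j/(1-c_i)$ shows that $i$ is $(2M,\sigma)$-redundant, a contradiction. ∎

### C.2 Proof of Lemma 4.1

For each value of $I$, the list $z_{1:N}$ is i.i.d. from $p$. So $I$ is uniform given the list, and $\mathbb E[L\mid z_{1:N},I]=Q(z_I)$.

For covered $z$, write $\widehat Q(z)=Z-m$, where
$$Z=N\big(c_IL-H(c_I)_-\big),\qquad m=H(\|c\|_1-1)/2.$$
By (3), $0\le Z\le HN|c_I|$. Also $0\le m\le H\min\{M,\sqrt{u(z)}\}$, because $\|c\|_1^2\le N\|c\|_2^2$. Since $u\le N$, this proves (i). The inequality $\widehat Q^2\le Z^2+m^2$ gives the second-moment bound in (ii).

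Next, $\mathbb E[\widehat Q(z)\mid z_{1:N}]=\sum_ic_iQ(z_i)$. The weights reproduce linear functions exactly. So this differs from $Q(z)$ by at most $(1+\|c\|_1)\varepsilon\le3M\varepsilon$.

For (iii), draw $z_0\sim p$ independently and let $0<\lambda<N$. If $u(z_0)>\lambda$, then index $0$ is not $(2M,\lambda/N)$-redundant in the list $\phi(z_0),\dots,\phi(z_N)$. By exchangeability and Lemma C.1, this has probability at most $4D/\lambda$. Hence
$$\mathbb E\,u(z_0)\le\int_0^N\min\{1,4D/\lambda\}\,d\lambda\le4D\Big(1+\max\Big\{0,\ln\frac N{4D}\Big\}\Big)\le4D\iota.\qquad∎$$

### C.3 Proof of Theorem 4.2

It suffices to prove
$$\mathcal R_K\le\frac{H\ln A}\eta+49\eta H^3DK\iota+6M\mathcal E,\tag{5}$$
since substituting $\eta$ then gives the theorem. Note that $N\le2/(\eta H)$. If $N>4K$, the first term exceeds $HK$ and (5) is trivial. So assume $N\le4K$.

**Randomness.** We may regard all draws of Step 4 for episode $k$ as made at the end of that episode, independently for each $(s,a)$. Let $\mathcal F_k$ contain everything drawn for earlier episodes, so that $\pi_k$ is $\mathcal F_k$-measurable. Given $\mathcal F_k$, Lemma 4.1 applies on each layer with $Q=Q_k^{\pi_k}$.

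Let $B_k$ be the mean of $\widehat B_k$ over the Step 4 draws of episode $k$, and let $W_k(s)=\sum_a\pi_k(a\mid s)B_k(s,a)$. With $W_k=0$ beyond layer $H$,
$$B_k(s,a)=b_k(s)+\big(1+\tfrac1H\big)\mathbb E_{s'\sim P(\cdot\mid s,a)}W_k(s').\tag{6}$$

**Ranges.** We have $0\le b_k\le\beta N\le8H$, so
$$0\le\widehat B_k\le8H\sum_{j=0}^{H-1}\big(1+\tfrac1H\big)^j\le14H^2.$$
Thus $\eta\widehat B_k\le1/(2H)$. By Lemma 4.1(i), $\eta\widehat Q_k\ge-\sqrt{2\eta H}\ge-1/2$.

**Regret at one state.** Let $\pi^*$ be the best policy in hindsight. Fix $s\in\mathcal S_h$ and suppress it inside inner products. Lemma A.1 applies, and $2\eta\widehat B_k^2\le\widehat B_k/H$, so
$$\sum_k\langle\pi_k-\pi^*,\widehat Q_k-\widehat B_k\rangle\le\frac{\ln A}\eta+\sum_k\Big(2\eta\langle\pi_k,\widehat Q_k^2\rangle+\frac1H\langle\pi_k,\widehat B_k\rangle\Big).\tag{7}$$

Let $\chi_k(a)$ indicate that $(s,a)$ is uncovered. At such a pair, $\widehat Q_k=0\le Q_k^{\pi_k}\le H$. Together with Lemma 4.1(ii), this gives
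$$\mathbb E\langle\pi_k-\pi^*,Q_k^{\pi_k}-\widehat Q_k\rangle\le6M\varepsilon_{k,h}+H\,\mathbb E\langle\pi_k,\chi_k\rangle.\tag{8}$$

At a covered pair, $2\eta\widehat Q_k^2$ has conditional mean at most $\beta u_k$. At an uncovered pair, $H\le\beta N=\beta u_k$. Hence
$$\mathbb E\langle\pi_k,\,2\eta\widehat Q_k^2+H\chi_k\rangle\le\mathbb E\,b_k(s).$$
Adding (7) and (8) therefore yields
$$\mathbb E\sum_k\langle\pi_k-\pi^*,Q_k^{\pi_k}\rangle\le\frac{\ln A}\eta+6M\sum_k\varepsilon_{k,h}+\mathbb E\sum_k\Big[b_k(s)+\big(1+\tfrac1H\big)W_k(s)-\langle\pi^*,B_k\rangle\Big].$$

**Summing over layers.** This step is the dilation argument of Luo et al. (2021). By (6), the bracket equals $(1+\frac1H)\big(W_k(s)-\mathbb E_{\pi^*}[W_k(s')\mid s]\big)$. Averaged over $s\sim\pi^*$ and summed over $h$, it telescopes to
$$\big(1+\tfrac1H\big)W_k(s_1)=\sum_h\big(1+\tfrac1H\big)^h\,\mathbb E_{s_h\sim\pi_k}b_k(s_h).$$
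By Lemma 4.1(iii), the expectation of this is at most $eH\cdot\beta\cdot4D\iota\le49\eta H^3D\iota$. Summing over $k$ and using Lemma A.2 proves (5). ∎

## D Omitted Proofs in Section 5 (Linear Bandits)

### D.1 Proof of Theorem 5.1

We show that the regret is at most $\ln A/\eta+8\eta DK\iota+6M\,\mathbb E[\mathcal E]$, which gives the claim for the stated $\eta$. This bound exceeds $K$ if $\eta>1/2$ or $N>4K$, so assume neither holds.

Condition on the past and on the adversary's choices for round $k$, and apply Lemma 4.1 with $H=1$ and $p=\pi_k$. Then $\eta\widehat Q_k\ge-\eta\sqrt N\ge-1$, so Lemma A.1 applies. As in (8), the regret is at most
$$\frac{\ln A}\eta+6M\,\mathbb E[\mathcal E]+\sum_k\mathbb E\langle\pi_k,\,\eta\widehat Q_k^2+\chi_k\rangle.$$
By Lemma 4.1(ii) and $1\le\eta N$, each summand is at most $2\eta\,\mathbb E\langle\pi_k,u_k\rangle$. By Lemma 4.1(iii), this is at most $8\eta D\iota$. ∎

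### D.2 Finding a Small Hard Set

**Lemma D.1.** *If $D(M)\ge4n$, then some list of $n$ points of $\mathcal X$ has no $(M,1)$-redundant index.*

*Proof.* Suppose not. Then every list has fewer than $n$ non-redundant indices, since any $n$ of them would form such a list.

Fix $p\in\triangle(\mathcal X)$, put $m=2n-1$, and draw $y_0,\dots,y_m$ i.i.d. from $p$. By symmetry, index $0$ is redundant with probability at least $1/2$. So for some $x\in\operatorname{supp}p$, with probability $\rho\ge1/2$ we can write
$$x=\sum_{i=1}^mc_iy_i,\qquad\|c\|_1\le M,\qquad\|c\|_2\le1.$$
Set $c=0$ when this fails, and define
$$\bar c(y)=\rho^{-1}\sum_i\mathbb E\big[c_i\mathbf 1\{y_i=y\}\big].$$
This is a weight vector for $x$ with $\|\bar c\|_1\le M$. By Cauchy–Schwarz,
$$\bar c(y)^2\le\rho^{-2}\,m\,p(y)\sum_i\mathbb E\big[c_i^2\mathbf 1\{y_i=y\}\big].$$
Dividing by $p(y)$ and summing gives $v_M(x;p)\le m/\rho\le4n-2$. Since $p$ was arbitrary, $D(M)<4n$, a contradiction. ∎

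### D.3 Proof of Theorem 5.2

**The action set.** Let $S_0$ be the set of points from Lemma D.1, and write $D_0$ for the curve of the feature set $S_0$. Lemma C.1 with $\sigma=1$ gives $D_0(M/2)>n/4$. By Theorem 3.2, there is $S\subseteq S_0$ such that every $q\in\triangle(S)$ admits some $x\in S$ with
$$v_{M/2}(x;q)>n/4.\tag{9}$$

**The loss function.** Fix an algorithm. Let $\mathbb P_0$ be the law of the interaction when all observations are Bernoulli$(1/2)$. Let $q(y)$ be the expected fraction of rounds in which $y$ is played under $\mathbb P_0$, and let $T=\operatorname{supp}q$. Choose $x$ as in (9).

On $\mathbb R^T$, consider the norm
$$\|c\|=\max\Big\{\frac2M\|c\|_1,\ \frac2{\sqrt n}\Big(\sum_y\frac{c(y)^2}{q(y)}\Big)^{1/2}\Big\}.$$
By (9), $x$ lies outside the compact convex symmetric set $\{\sum_yc(y)y:\|c\|\le1\}$. So there is a linear $f$ with $f(x)=1$ whose restriction to $T$ has dual norm at most $1$. The dual of a maximum of two norms is the infimal convolution of their duals. Hence $f|_T=f_1+f_2$ with
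$$\frac M2\|f_1\|_\infty+\frac{\sqrt n}2\big(\mathbb E_q[f_2^2]\big)^{1/2}\le1.$$

Extend $f_1$ by zero to $S$ and put $g=f-f_1$. Then $g(x)\ge1-2/M\ge1/2$ and $\mathbb E_q[g^2]\le4/n$. Let $\psi=\pm g/\max_S|g|$, with the sign chosen so that $\max_S\psi=1$. We obtain
$$|\psi|\le1,\qquad\mathbb E_q[\psi^2]\le\frac{16}n,\qquad\inf_\theta\max_{y\in S}|\psi(y)-y^\top\theta|\le\frac4M.$$

Let $\Delta=\frac1{40}\sqrt{n/K}\le\frac1{40}$, and let $\mathbb P_1$ be the law of the interaction under the mean loss $\ell=\frac12-\Delta\psi$. Constants are linear on $\mathcal X$, so
$$\mathcal E\le\frac{4K\Delta}M=\frac{\sqrt{nK}}{10M}.$$

**Indistinguishability.** For $|z|\le1/4$, the KL divergence from Bernoulli$(1/2)$ to Bernoulli$(1/2-z)$ is $-\frac12\ln(1-4z^2)\le3z^2$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le3K\Delta^2\,\mathbb E_q[\psi^2]\le0.03.$$
By Pinsker's inequality, the total variation distance is at most $1/8$.

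The average $\bar\psi=\frac1K\sum_k\psi(a_k)$ lies in $[-1,1]$. Since $n\ge64$,
$$\mathbb E_1\bar\psi\le\mathbb E_q\psi+\frac14\le\frac4{\sqrt n}+\frac14\le\frac34.$$
Under $\mathbb P_1$, the regret is therefore
$$\mathcal R_K=K\Delta\,(1-\mathbb E_1\bar\psi)\ge\frac{K\Delta}4=\frac{\sqrt{nK}}{160}.\qquad∎$$
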